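\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\Cover}{\mathcal{H}}
\newcommand{\np}{\mathrm{NP}}

\title{A Three-Line Election System Resists\\ All Twenty Standard Types of Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An election system resists a type of control if a chair can sometimes change
the outcome by that type of action, but deciding whether the chair can reach a
given goal is $\np$-hard. Hemaspaandra, Hemaspaandra, and Rothe proved that
some election system with a polynomial-time winner problem resists all twenty
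standard types of control. Their proof combines three systems and takes
seventeen of the twenty resistances from earlier papers.

We give a short, direct proof. It uses one artificial system and two
constructions from a standard exact cover problem, and it relies on no earlier
result about elections. The system depends neither on the candidates' names nor
on the order of the votes.
\end{abstract}

\section{Introduction}\label{s:intro}

The outcome of an election depends on the votes, but also on who runs, who may
vote, and how the contest is split into rounds. Whoever decides these matters,
traditionally called the chair, may be able to decide the result. Bartholdi,
Tovey, and Trick~\cite{btt} suggested guarding against this by using election
systems for which the chair's problem is $\np$-hard. They considered
\emph{constructive} control, whose goal is to make a given candidate the unique
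winner. Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr07} added
\emph{destructive} control, whose goal is to prevent this, and distinguished two
ways of treating ties in subelections. The result is a list of twenty control
types.

Can a system whose winners are easy to compute resist all twenty? The main
theorem of~\cite{hhr09} says that it can. The proof there introduces a hybrid
that selects one of several constituent systems according to the residues of the
candidates' names, and shows that the hybrid has each resistance that any of its
candidate-anonymous constituents has. It then takes seventeen resistances of
plurality and Condorcet voting from~\cite{btt,hhr07}, and obtains the other three
by reductions for a third, purpose-built system.

Later work has found natural systems that come close. Copeland voting resists
all the constructive types~\cite{fhhr}. Fallback voting~\cite{efrs} and
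normalized range voting~\cite{menton}, which use other kinds of ballots, resist
everything except destructive control by adding and by deleting voters. Such
results offer new choices of constituents; for example, \cite{hhr09} notes that
Llull voting can replace two of its three. But every proof of the theorem that we
know of needs both the hybrid and a stock of hardness results for its
constituents.

Our proof (Theorem~\ref{t:main}) needs neither. We define a system that looks
only for unanimous agreement, so there are no scores to compare and no ties to
handle. One construction covers the twelve candidate control types, and a second
covers the eight voter control types. The only result we import is the
$\np$-completeness of exact cover by three-sets when each element lies in three
sets~\cite{gonzalez}. Our system is also candidate-anonymous, a property that the
hybrid gives up. We are not aware of an earlier candidate-anonymous system known
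to have all twenty resistances. The general inheritance theorems of~\cite{hhr09}
are a separate matter, and we neither use nor reprove them.

Several ingredients have clear precedents. Serving constructive and destructive
control with one election that has two rival candidates goes back
to the treatment of plurality in~\cite{hhr07}; see also~\cite{menton}. Our voter
construction adapts the system $\E_{\text{not-all-one}}$ of~\cite{hhr09}, where an
exact cover formed by the votes unseats the usual winner, and where one extra
voter is given three fresh candidates. The appendix of~\cite{hhr09} uses rules
that test whether all voters rank a candidate near the top, and rules that
compare the numbers of voters and candidates. Our contribution is a rule in which
these devices handle all twenty types at once.

Section~\ref{s:defs} defines elections, our system, and control.
Section~\ref{s:res} proves the theorem and then extends it to some common
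variations of the model.

\section{Elections and Control: Definitions and Discussion}\label{s:defs}

\subsection{Elections}

An \emph{election} is a pair $(C,V)$, where $C$ is a finite set of candidates and
$V$ is a finite list of votes (also called voters), each a strict linear order
on~$C$. For $C'\subseteq C$, the election $(C',V)$ has each vote restricted
to~$C'$. An \emph{election system} maps each election to a possibly empty set of
its candidates, the \emph{winners}. It is \emph{candidate-anonymous} if every
one-to-one renaming of the candidates renames the winners accordingly, and
\emph{voter-anonymous} if reordering $V$ never changes the winners.

\subsection{Our Election System: Definition and Discussion}

A candidate is \emph{unanimously first} (\emph{unanimously third}) if there is at
least one vote and every vote ranks that candidate first (third). An election
$(C,V)$ is \emph{tight} if $\|C\|=3\|V\|+3$ and no candidate is among the last
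three in more than one vote.

\begin{definition}\label{d:rule}
The election system $\E$ works as follows.
\begin{enumerate}
\item If some candidate is unanimously third and the election is not tight, that
candidate is the only winner.
\item Otherwise, if some candidate is unanimously first, that candidate is the
only winner.
\item Otherwise, there is no winner.
\end{enumerate}
\end{definition}

Clearly $\E$ is candidate-anonymous, voter-anonymous, and computable in
polynomial time. It never has two winners, so under $\E$ ``wins'' and ``is the
unique winner'' mean the same thing.

Like the hybrid, $\E$ is built to prove an existence theorem and is not meant for
real use. Step~1 has two conditions, one for each half of the proof. It will be
hard to choose candidates so that someone is unanimously third, and hard to choose
voters so that the election is tight.

\subsection{Types of Constructive and Destructive Control}

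We use the problems of~\cite{btt,hhr07} in the form given in~\cite{hhr09}. Each
starts from a \emph{setting}, which determines the chair's legal actions.

\begin{description}
\item[Adding candidates.] The setting has qualified candidates $C$, spoiler
candidates $D$, and votes over $C\cup D$. Any subset of $D$ may be added to~$C$.
\item[Deleting candidates.] The setting has $(C,V)$ and a positive integer
$k<\|C\|$. Up to $k$ candidates may be removed.
\item[Partition of candidates.] The setting is $(C,V)$. The chair splits $C$ into
$C_1$ and~$C_2$. The survivors of $(C_1,V)$ meet all of $C_2$ in a final round.
\item[Run-off partition of candidates.] As before, but the final round is among
the survivors of $(C_1,V)$ and of $(C_2,V)$.
\item[Adding voters.] The setting has $(C,V)$, a list $W$ of unregistered voters,
and a positive integer $k\le\|W\|$. Up to $k$ voters from $W$ may be added
to~$V$.
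\item[Deleting voters.] The setting has $(C,V)$ and a positive integer
$k\le\|V\|$. Up to $k$ voters may be removed.
\item[Partition of voters.] The setting is $(C,V)$. The chair splits $V$ into
$V_1$ and~$V_2$. The final round is among the survivors of $(C,V_1)$ and of
$(C,V_2)$.
\end{description}

Final rounds use all of~$V$, and a part of a partition may be empty. In the
ties-promote model (TP), all winners of a subelection survive. In the
ties-eliminate model (TE), only a unique winner survives. Counting each partition
in both models gives ten kinds of action, and each kind gives two problems.

\begin{description}
\item[Given:] A setting and a distinguished candidate $c\in C$.
\item[Question (constructive):] Does some legal action result in $c$ being the
unique winner?
\item[Question (destructive):] Does some legal action that does not delete $c$
result in $c$ not being the unique winner?
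\end{description}

These are the twenty standard types. For $\E$, the models TE and TP coincide.

\subsection{Susceptibility and Resistance}

A system is \emph{susceptible} to a constructive type if, in some setting, a
legal action makes a candidate the unique winner who would not have been so
without it. It is susceptible to a destructive type if, in some setting, a legal
action takes that status away from a candidate without deleting the candidate. It
is \emph{resistant} to a type if it is susceptible to it and the corresponding
problem is $\np$-hard under polynomial-time many-one reductions.

\section{Resistance to All Twenty Types of Control}\label{s:res}

We reduce from the following problem, which Gonzalez~\cite{gonzalez} proved
$\np$-complete.

\subsubsection*{Restricted Exact Cover by Three-Sets (RX3C)}
\begin{description}
\item[Given:] A set $B$ of $3q$ elements, $q\ge1$, and a family
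$\Sets=\{S_1,\dots,S_{3q}\}$ of three-element subsets of $B$ such that each
element lies in exactly three of the sets.
\item[Question:] Is there an \emph{exact cover}, that is, a subfamily
$\Cover\subseteq\Sets$ that covers each element exactly once?
\end{description}

An exact cover has $q$ members. Also, $\Cover$ is an exact cover if and only if
$\Sets-\Cover$ covers each element exactly twice.

Our settings have two special candidates, a default winner $d$ and a
challenger~$p$. We say that a setting \emph{encodes} $(B,\Sets)$ if the following
hold under~$\E$.
\begin{enumerate}
\item[(a)] If the chair does not intervene, $d$ wins.
\item[(b)] If there is an exact cover, some legal action that does not delete $d$
makes $p$ win.
\item[(c)] If there is no exact cover, no legal action makes $p$ win, and $d$
wins after every legal action that does not delete~$d$.
\end{enumerate}

\subsection{Candidate Control}

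\begin{lemma}\label{l:cand}
For each kind of action on candidates, a setting that encodes $(B,\Sets)$ can be
computed in polynomial time.
\end{lemma}

\begin{proof}
Let $C=\{d,p\}\cup\Sets$. For each $b\in B$, with $S,S',S''$ the three sets
containing~$b$, put into $V$ the three votes
\begin{align*}
&d>S>S'>S''>p>\cdots,\\
&d>S'>S''>S>p>\cdots,\\
&d>S''>S>S'>p>\cdots,
\end{align*}
where the remaining candidates follow in any order. For adding candidates, $d$
and $p$ are qualified and $\Sets$ is the set of spoilers. For deleting
candidates, use $(C,V)$ and $k=2q$. For the partitions, use $(C,V)$.

\begin{claim}\label{c:cand}
Let $C'\subseteq C$. Step~1 of $\E$ applies to $(C',V)$ if and only if $p\in C'$
and either
\begin{itemize}
\item $d\in C'$ and $C'\cap\Sets$ covers each element exactly once, or
\item $d\notin C'$ and $C'\cap\Sets$ covers each element exactly twice.
\end{itemize}
When it applies, the winner is~$p$.
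\end{claim}

\begin{proof}[Proof of Claim~\ref{c:cand}]
The election is not tight, since $\|C'\|\le 3q+2<9q=\|V\|$. Every candidate other
than $p$ is first or second in some vote, so only $p$ can be unanimously third.
In the votes for~$b$, the candidates ahead of $p$ are $d$, if present, and the
sets in $C'$ that contain~$b$. So $p$ is unanimously third exactly when, for
every~$b$, there are two such candidates.
\end{proof}

(a) By the claim, Step~1 applies to neither $(\{d,p\},V)$ nor $(C,V)$. So $d$
wins both by Step~2.

(b) Let $\Cover$ be an exact cover, $C_1=\{d,p\}\cup\Cover$, and
$C_2=\Sets-\Cover$. By the claim, $p$ wins $(C_1,V)$. The chair can reach this
election by adding $\Cover$ or by deleting the $2q$ members of~$C_2$. Under
partition into $(C_1,C_2)$, the final round is $(\{p\}\cup C_2,V)$, which $p$ wins
by the claim. Under run-off partition, $(C_2,V)$ has no winner: Step~1 does not
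apply, and each of its $2q\ge2$ candidates is first in some vote. So $p$ is alone
in the final round and wins.

(c) If there is no exact cover, neither case of the claim can occur, so a
candidate wins $(C',V)$ exactly when it is unanimously first. Thus $d$ wins every
round in which it takes part, and so is the overall winner unless it is deleted.
If $d$ is deleted, the limit $k=2q$ leaves some member of $\Sets$ in the
election. That member precedes $p$ in some vote, so $p$ does not win.
\end{proof}

\subsection{Voter Control}

\begin{lemma}\label{l:vot}
For each kind of action on voters, a setting that encodes $(B,\Sets)$ can be
computed in polynomial time.
\end{lemma}

\begin{proof}
Let $S_0$ consist of three new elements, and let $C=\{p,a,d\}\cup B\cup S_0$. Let
$V=(v_0,v_1,\dots,v_{3q})$, where $v_i$ is a vote
\[
p>a>d>\cdots>S_i
\]
whose last three candidates are the elements of~$S_i$. For adding voters, only
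$v_0$ is registered, the others are unregistered, and $k=q$. For deleting voters,
use $(C,V)$ and $k=2q$. For partition, use $(C,V)$.

\begin{claim}\label{c:vot}
Let $U$ be a nonempty sublist of~$V$. If $U$ consists of $v_0$ and the votes for
the sets of an exact cover, then $p$ wins $(C,U)$. Otherwise $d$ wins $(C,U)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{c:vot}]
Since $p$ is unanimously first and $d$ is unanimously third, $p$ wins if $(C,U)$
is tight and $d$ wins otherwise. As $\|C\|=3(q+1)+3$, tightness says that the sets
$S_i$ with $v_i\in U$ are $q+1$ pairwise disjoint sets. Equivalently, they
partition $B\cup S_0$, that is, they are $S_0$ and an exact cover of~$B$.
\end{proof}

(a) Neither $(v_0)$ nor $V$ has $q+1$ votes, so $d$ wins in both cases.

(b) Let $U$ consist of $v_0$ and the votes for an exact cover. Then $p$ wins
$(C,U)$, and the chair can reach this election by adding $q$ voters or by
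deleting $2q$ voters. Under partition into $(U,V-U)$, the first part elects $p$
and the second, which lacks $v_0$, elects~$d$. The final round $(\{p,d\},V)$ has
no third position, so $p$ wins by Step~2.

(c) If there is no exact cover, $d$ wins $(C,U)$ for every nonempty~$U$. Each
legal addition or deletion leaves at least one voter, so $d$ wins. In a partition,
a nonempty part elects $d$ and an empty part elects nobody. So $d$ is alone in the
final round and wins.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{t:main}
There is an election system with a polynomial-time winner problem that is
resistant to all twenty standard types of control. In particular, the
candidate-anonymous and voter-anonymous system $\E$ is such a system.
\end{theorem}

\begin{proof}
Fix one of the ten kinds of action, and map $(B,\Sets)$ to the setting of
Lemma~\ref{l:cand} or Lemma~\ref{l:vot}. By (b) and~(c), this reduces RX3C to the
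constructive problem when $p$ is distinguished, and to the destructive problem
when $d$ is distinguished. By (a) and~(b), on any yes-instance of RX3C the chair
can change the winner from $d$ to $p$ without deleting~$d$. This shows
susceptibility to both types.
\end{proof}

\subsection{Variations of the Model}

The proof of the theorem is now complete. We add that it also covers the usual
variations. Many papers count twenty-two types, including \emph{limited} addition
of candidates, where the setting bounds the number of spoilers
added~\cite{fhhr}. Allowing also ``a winner'' in place of ``the unique winner'' in
the chair's goal gives forty-four types~\cite{carleton}.

\begin{corollary}\label{c:44}
$\E$ is resistant to all forty-four types of control.
\end{corollary}

\begin{proof}
The action in the proof of Lemma~\ref{l:cand} adds $q$ spoilers, so that proof
works with the bound~$q$. The two winner models coincide because $\E$ never has
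two winners.
\end{proof}

One may also prefer a \emph{voiced} system, meaning one that has a winner whenever
there is a candidate. A voiced hybrid with all twenty resistances is described
in~\cite{hhr09}. Here it is enough to change Step~3.

\begin{corollary}\label{c:voiced}
Let $\E^+$ be $\E$ with Step~3 replaced by ``Otherwise, all candidates win.'' Then
$\E^+$ is voiced, candidate-anonymous, voter-anonymous, computable in polynomial
time, and resistant to all twenty-two types in the unique-winner model.
\end{corollary}

\begin{proof}
Only resistance needs checking. The two systems agree whenever $\E$ has a winner,
and Step~3 affects the proofs above in just three places.

In part~(b) of Lemma~\ref{l:cand}, under run-off partition, all $2q\ge2$ members
of $C_2$ now tie. The final round is $(\{p\},V)$ in model TE and
$(\{p\}\cup C_2,V)$ in model TP, and $p$ is the unique winner of both.

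In part~(c) of Lemma~\ref{l:cand}, deleting $d$ may now lead to a tie among the
remaining candidates. There are at least $q+2$ of them, so $p$ is not the unique
winner.

In part~(c) of Lemma~\ref{l:vot}, an empty part now yields a tie among all
of~$C$. The final round is then $(\{d\},V)$ in model TE and $(C,V)$ in model TP,
and $d$ is the unique winner of both.
\end{proof}

\section{Conclusions}

Resistance to all twenty standard types of control follows from two exact cover
constructions for a single three-line rule. It requires neither combining systems
nor reading information from the candidates' names. As in~\cite{hhr09}, the system
is artificial and the hardness is worst-case. Our proof does not address the
question raised there of whether a natural system has all twenty resistances.

\end{document}
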